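\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\osc}{\operatorname{osc}}
\allowdisplaybreaks

\title{On the Memory Cost of Restricting the User Groups\\ of a Multipartite Entanglement Distribution Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum switch with $k$ identical Poisson links creates an $n$-partite entangled state by consuming one stored qubit from each of $n$ links. If every group of $n$ users may be served, immediate swapping is known to keep $k(n-1)/(2(k-n))$ qubits in memory on average. We ask how much memory is needed when at most $N$ groups may be served, no qubit is discarded, and both the groups and the non-anticipating policy are chosen optimally. Let $R=n^{-1}\log(N/k)$. We prove that the answer is asymptotic to $kD(R)$, where $D$ is defined by a convex program for a single queue, provided that $n\to\infty$, that $R$ stays bounded, and that $k/n$ and $N/k$ outgrow every power of $\log n$. As $R\to0$ we find $D(R)\sim(2a/3)^{3/2}/\sqrt R$, where $-a$ is the first zero of the Airy function. For such $k$ and $n$, a number of groups proportional to $k$ sustains the full capacity, but bounded memory per link requires $N/k$ to be exponential in $n$. The lower bound comes from an entropy balance that holds for all $k$, $n$ and $N$.
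\end{abstract}

\section{Introduction}
\label{sec:intro}
Conference key agreement, secret sharing and distributed sensing all consume entangled states shared by many parties. A switch can supply such states by collecting bipartite entanglement from its users and then measuring several of its qubits jointly. In the meantime the qubits sit in quantum memories, which are costly and in which they degrade. One would therefore like to know what determines the memory occupancy of a switch.

The question has a purely classical form. A server receives parts from $k$ clients, according to independent Poisson processes of rate $\mu$. An assembly uses one part from each of $n<k$ distinct clients, takes no time, and succeeds with probability $q$. Nain, Vardoyan, Guha and Towsley \cite{NVGT} analyzed the server that assembles as soon as \emph{any} $n$ clients have parts waiting. They showed that its capacity is $q\mu k/n$ and that the mean number of stored parts is
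\begin{equation}
\label{eq:full}
\frac{k(n-1)}{2(k-n)} .
\end{equation}
For $k\gg n$ this is about $n/2$, so almost all queues are empty. They cautioned that this modest requirement might not survive once user demands are taken into account.

Indeed, (\ref{eq:full}) presumes that each of the $\binom kn$ groups of users has a use for a shared state. Suppose instead that only the groups in a fixed list, which we call the \emph{menu}, may be served. A short menu can still sustain the full capacity. How much more memory does it need, and how long must the menu be before the memory becomes small?

Let $M(k,n,N)$ be the least mean occupancy over all menus of at most $N$ groups and all non-anticipating policies that discard nothing. Put $R=n^{-1}\log(N/k)$. For a probability distribution $p$ on $\{0,1,\dots\}$ with mean $\bar p$, define
\begin{equation}
\label{eq:D}
J(p)=\sum_{x\ge0}p(x)\log\frac{p(x)}{p(x+1)},\qquad
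D(R)=\min\{\bar p: J(p)\le R\}.
\end{equation}
Our results are the following.
\begin{itemize}
\item[-] For all parameters and every $\tau>0$ (Section \ref{sec:lower}),
\[
M(k,n,N)\ge k\left[D\left(\frac1n\log\Big(e+\frac{e\,nN}{k\tau}\Big)\right)-\tau\right].
\]
\item[-] If $n\to\infty$, $R$ is bounded, and $k/n$ and $N/k$ outgrow every power of $\log n$, then (Sections \ref{sec:lower}--\ref{sec:policy})
\[
M(k,n,N)\sim kD(R).
\]
\item[-] If moreover $R\to0$, and $-a=-2.3381\ldots$ is the first zero of the Airy function, then
\[
M(k,n,N)\sim\gamma\,k\sqrt{\frac{n}{\log(N/k)}},\qquad \gamma=\Big(\frac{2a}3\Big)^{3/2}=1.946\ldots
\]
\item[-] If $n$, $k/n$ and $N/k$ merely exceed an absolute constant, and $R\le1$, then $M(k,n,N)$ equals $k/\sqrt R$ up to a factor $O(\log n)$ (Section \ref{sec:linear}).
\end{itemize}
For example, take $k=n^2$. The unrestricted switch stores about $n/2$ qubits, while the best menu of $k^2$ groups needs about $1.38\,n^{5/2}/\sqrt{\log n}$. Enlarging the menu to $k^5$ groups only halves this figure.

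Section \ref{sec:background} explains the physical assumptions and Section \ref{sec:related} reviews earlier work. Section \ref{sec:model} defines the model and states the main theorem. We prove the lower bound in Section \ref{sec:lower}, construct the menus in Section \ref{sec:menu}, and analyze policies for them in Sections \ref{sec:policy} and \ref{sec:linear}. Section \ref{sec:conclusion} lists what remains open. Two technical lemmas are proved in the appendices.

\section{Background}
\label{sec:background}
Each link of the switch produces Bell pairs, with one qubit held by the user and the other by the switch. A \emph{swap} is a joint measurement of $n$ switch qubits that belong to distinct links. It consumes these qubits and, with probability $q$, leaves the corresponding users with a Greenberger--Horne--Zeilinger state. Since a failed swap also consumes its qubits, $q$ has no effect on the memory.

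We retain the idealizations of \cite{NVGT}. Memory is unlimited, states do not decohere, and a qubit leaves only through a swap. Protocols that measure some qubits before the others have arrived, such as those compared in \cite{Hu}, are outside this model. Our only change is the menu. It may represent the coalitions of users that want entanglement, or the measurements that the hardware can perform. Our lower bounds apply to every menu, whereas our upper bounds concern menus that a designer is free to choose. In view of Little's law, an occupancy of $kD$ corresponds to a mean storage time of $D/\mu$, so the results also indicate how long the memories must remain coherent.

\section{Related Work}
\label{sec:related}
The unrestricted switch is analyzed in \cite{VGNT} for $n=2$ and in \cite{NVGT} for general $n$. A finer analysis for $n=3$ appears in \cite{NVGT3}. A switch with a menu is a stochastic matching model on a hypergraph, in the sense of Rahme and Moyal \cite{RM}. Stability criteria for such models were obtained by Mathieu \cite{Mathieu} and by Nguyen and Bu\v si\'c \cite{NB}. By \cite[Theorem 3.1]{Mathieu}, some policy is stable exactly when the vector of arrival rates is interior to the cone spanned by the hyperedges. Thus $N\ge k$ is necessary, and designs such as the Fano plane are stable with $N=k$. The same paper bounds the mean queue length on a given hypergraph from above, for a policy derived from that of Nazari and Stolyar \cite{NS}. Regret in a given multiway network is studied in \cite{KAG}. We know of no earlier result that determines the optimal queue length in terms of the number of hyperedges.

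For two-sided systems, sparse designs are known to perform very well \cite{JG}. Tsitsiklis and Xu \cite{TX} obtain vanishing delay with $k$ queues and $k$ servers on a graph whose degree is just above $\log k$. Our results show that matching in large groups behaves quite differently.

The proofs borrow several ideas. Comparing the entropy injected by noise with the entropy of the control actions is standard in control under communication constraints \cite{NE,KH}, and information constraints on Markov decision processes are studied in \cite{SRM}. Counting multisets of actions in order to replace $\log N$ by $\log(N/k)$ is in the spirit of Maurey's empirical method; see \cite{CP}. The fact that a random $0/1$ polytope contains a relative-entropy ball goes back to Dyer, F\"uredi and McDiarmid \cite{DFM}, and $\varepsilon$-nets are applied to random polytopes in \cite{Naszodi}. We derive concentration from a Lipschitz contraction, as in \cite{Joulin}. Finally, it is known that a squared Airy function minimizes Fisher information on the half-line for a given mean; see, e.g., \cite{KLP}.

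\section{The Model \& Preliminaries}
\label{sec:model}
\subsection{The Model}
Throughout, $2\le n<k$, $\N=\{0,1,\dots\}$, and logarithms are natural. Vectors are in boldface, $|\vect x|$ is the sum of the entries of $\vect x$, and $\vect e_i$ is the $i$th unit vector. A \emph{group} is an $n$-element subset $G$ of $\{1,\dots,k\}$, with indicator vector $\vect 1_G$. A \emph{menu} $\cH$ is a set of groups. We choose the time unit so that $\mu=1$.

The arrivals $\vect A(t)$ have independent unit-rate Poisson coordinates. A \emph{policy} is a family $(S_G)_{G\in\cH}$ of nondecreasing, right-continuous, $\N$-valued processes, where $S_G(t)$ counts the swaps performed for $G$ by time $t$. We require that
\[
\vect X(t)=\vect A(t)-\sum_{G\in\cH}S_G(t)\vect 1_G
\]
stay in $\N^k$. We also require that $\vect A$ and the $S_G$ be adapted to a filtration $(\mathcal F_t)$ such that the arrivals after time $t$ are independent of $\mathcal F_t$. A policy may thus wait, randomize and use the entire past. Its \emph{occupancy} is
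\[
\limsup_{T\to\infty}\frac1T\int_0^T\E|\vect X(t)|\,dt,
\]
and $M=M(k,n,N)$ is the infimum of the occupancy over all policies and all menus with $|\cH|\le N$.

Since $\E|\vect X(u)|\ge\E|\vect X(t)|-k(t-u)$ for $u\le t$, a finite occupancy forces $\E|\vect X(t)|=O(\sqrt t)$. Swaps then occur at mean rate $k/n$. Hence every policy of finite occupancy attains the capacity of the unrestricted switch.

We write $L=\log(N/k)$ and $R=L/n$. For $\tau>0$ we let
\[
R_\tau=\frac1n\log\Big(e+\frac{e\,nN}{k\tau}\Big).
\]

\begin{theorem}[Minimum Memory Occupancy]
\label{thm:main}
\hfill
\begin{enumerate}
\item[(i)] For all $k,n,N$ and $\tau>0$, we have $M\ge k\,(D(R_\tau)-\tau)$.
\item[(ii)] If $n\to\infty$, $N/k\to\infty$ and $R$ is bounded, then $M\ge(1-o(1))\,kD(R)$.
\item[(iii)] If in addition
\begin{equation}
\label{eq:growth}
\frac{\min\{k/n,\;N/k\}}{(\log n)^C}\to\infty\quad\text{for every }C,
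\end{equation}
then $M=(1+o(1))\,kD(R)$.
\item[(iv)] As $R\to0$, we have $D(R)\sim\gamma/\sqrt R$.
\end{enumerate}
\end{theorem}

The following picture explains the functional $J$, although it plays no part in the proofs. If queue lengths have stationary law $p$, then a queue that is about to be served has law $p(\cdot-1)$. A random group displays this profile with probability roughly $e^{-nJ(p)}$, so a menu must be exponentially large in $nJ(p)$ to contain such a group.

\begin{corollary}
\label{cor:main}
Let $n\to\infty$ and assume (\ref{eq:growth}). Then $M=O(k)$ if and only if $\liminf R>0$, and $M=o(k)$ if and only if $R\to\infty$.
\end{corollary}

\subsection{Preliminaries}
If $Y$ has law $p$, then $J(p)$ is the relative entropy of $Y+1$ with respect to $Y$. The variational formula for relative entropy gives
\begin{equation}
\label{eq:var}
J(p)=\sup_{f\text{ bounded}}\E\big[f(Y+1)-e^{f(Y)}+1\big].
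\end{equation}
So $J$ is convex and lower semicontinuous. It is also invariant under shifts, and therefore it cannot increase under convolution.

A law $p$ with full support is stationary for the birth--death chain with birth rate $1$ and death rates $s(0)=0$ and $s(x)=p(x-1)/p(x)$. Let $\varphi(z)=z\log z-z+1$, which satisfies $0\le\varphi(z)\le(z-1)^2$. For $X\sim p$,
\begin{equation}
\label{eq:bd}
\E\,s(X)=1,\qquad \E\,\varphi(s(X))=J(p).
\end{equation}

\begin{lemma}
\label{lem:D}
The function $D$ is convex, continuous and strictly decreasing on $(0,\infty)$, and
\[
e^{-R}\le D(R)\le\frac1{e^R-1}.
\]
The minimum in (\ref{eq:D}) is attained by a law with full support. For some $\lambda>0$ and $\lambda_0\in\mathbb R$, its death rates satisfy
\begin{equation}
\label{eq:rec}
\log s(x+1)=s(x)-\lambda x+\lambda_0,\qquad s(x+1)-s(x)>\lambda\qquad(x\in\N).
\end{equation}
\end{lemma}
\begin{proof}
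The log-sum inequality gives $J(p)\ge-\log(1-p(0))\ge-\log\bar p$, and the geometric law with ratio $e^{-R}$ has $J=R$. This proves the two bounds. Convexity is inherited from $J$, and a positive convex function that tends to zero is continuous and strictly decreasing.

A minimizer $p$ exists by tightness and lower semicontinuity. Finiteness of $J(p)$ makes its support a half-line, which starts at $0$ because otherwise $p$ could be shifted down. If $-1/\lambda$ is a subgradient of $D$ at $R$, then $p$ minimizes $J(p)+\lambda\bar p$. Moving a small mass between two sites shows that the partial derivative $\log s(x+1)+1-s(x)+\lambda x$ does not depend on $x$. This is the recursion, and it implies
\[
\log s(x+2)-\log s(x+1)=s(x+1)-s(x)-\lambda .
\]
If $s(x+1)-s(x)\le\lambda$ for some $x$, then $s(x+2)\le s(x+1)$, and by induction $\log s$ drops by at least $\lambda$ at every later step. Then $p$ is eventually increasing, which is impossible.
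\end{proof}

Let $\psi(y)$ be the multiple of $\operatorname{Ai}(y-a)$ that is positive on $(0,\infty)$ and has $\int_0^\infty\psi^2=1$. It satisfies $\psi''=(y-a)\psi$, has a simple zero at $0$, and decays faster than exponentially. Put $u_0=-2\psi'/\psi$. The standard asymptotics of $\operatorname{Ai}$ give $|u_0(y)|\le C(y^{-1}+y^{1/2})$, and
\begin{equation}
\label{eq:riccati}
u_0'-u_0^2/2=2(a-y).
\end{equation}
Differentiation shows that $\psi'^2-(y-a)\psi^2=\int_y^\infty\psi^2$, whence $u_0'>0$. Integrating this identity over $(0,\infty)$, and using $\int\psi'^2=-\int(y-a)\psi^2$, we get
\begin{equation}
\label{eq:moments}
\int_0^\infty y\,\psi^2\,dy=\frac{2a}3,\qquad \int_0^\infty u_0^2\,\psi^2\,dy=\frac{4a}3 .
\end{equation}

We shall use three known results.
\begin{itemize}
\item[(T1)] \emph{Fourth moment method} \cite{Berger}. If $\E Z=0$ and $\E Z^4\le b(\E Z^2)^2$ with $b\ge1$, then $\Prob(Z\ge0)\ge1/(4b)$. Indeed, $\E|Z|=2\E Z^+\le2(\E Z^2\,\Prob(Z\ge0))^{1/2}$, and $(\E Z^2)^3\le(\E|Z|)^2\,\E Z^4$ by H\"older's inequality.
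\item[(T2)] \emph{The $\varepsilon$-net theorem} \cite{HW,BEHW}. Given a probability measure on a finite subset of $\mathbb R^k$ and $\delta\in(0,1/2]$, some set of at most $C(k/\delta)\log(1/\delta)$ of its points meets every half-space $\{\vect z:\langle\vect v,\vect z\rangle\ge0\}$ of measure at least $\delta$. Here $C$ is absolute.
\item[(T3)] \emph{Bernstein's inequality for martingales} \cite[Lemma 2.1]{vdG}. If a square-integrable martingale $Z$ has jumps bounded by $b$ and predictable variation $\langle Z\rangle$, then
\[
\Prob\big(|Z_t-Z_0|\ge z,\ \langle Z\rangle_t\le v\big)\le2\exp\big(-z^2/(2v+2bz)\big).
\]
\end{itemize}

\section{Lower Bound on the Number of Qubits in Memory}
\label{sec:lower}
Arrivals increase the entropy of the state, and only the choice of swaps can remove it. The next proposition turns this balance into a constraint on a single queue.

\begin{proposition}[Entropy Balance]
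\label{prop:entropy}
Suppose that a policy on a menu of at most $N$ groups has occupancy $m<\infty$. Then there is a law $p$ on $\N$ with $\bar p\le m/k$ such that
\[
J\big(p*\Poi(\tau)\big)\le R_\tau\qquad\text{for every }\tau>0 .
\]
\end{proposition}
\begin{proof}
Let $p_T$ be the law of the queue length at a uniformly random link and a uniformly random time in $[0,T]$. These laws are tight as $T\to\infty$. Let $p$ be a limit point. Fatou's lemma gives $\bar p\le m/k$.

Fix $\tau$ and $u\in[0,\tau)$. Let $l=\lfloor T/\tau\rfloor$ and $t_j=u+j\tau$. For $0\le j<l$, define
\[
\vect P_j=\vect A(t_{j+1})-\vect A(t_j),\qquad \vect Y_j=\vect X(t_j)+\vect P_j,\qquad Z_{j,G}=S_G(t_{j+1})-S_G(t_j).
\]
All these variables have finite means, hence finite Shannon entropy $H$. As $\vect P_j$ is independent of $\vect X(t_j)$, the mutual information $I(\vect P_j;\vect Y_j)$ equals $H(\vect Y_j)-H(\vect X(t_j))$. Also, $\vect Y_j=\vect X(t_{j+1})+\sum_GZ_{j,G}\vect 1_G$, so that
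\[
H(\vect Y_j)\le H(\vect X(t_{j+1}))+\sum_GH(Z_{j,G}).
\]
Summing over $j$ yields
\begin{equation}
\label{eq:balance}
\sum_{j<l}I(\vect P_j;\vect Y_j)\le H(\vect X(t_l))+\sum_{j<l}\sum_GH(Z_{j,G}).
\end{equation}

An $\N$-valued variable of mean $z$ has entropy at most $g(z)=\log(1+z)+z\log(1+1/z)$. The function $g$ is increasing and concave, and $g(z)\le z\log(e+e/z)$. There are at most $lN$ variables $Z_{j,G}$, and their means add up to at most $(l+1)k\tau/n$. The right side of (\ref{eq:balance}) is therefore at most
\[
k\,g\big((l+1)\tau\big)+lN\,g\Big(\frac{(l+1)k\tau}{l\,nN}\Big)\le lk\tau\,\big(R_\tau+o(1)\big)\qquad(l\to\infty),
\]
uniformly in $u$.

On the left side, independence of the coordinates of $\vect P_j$ gives $I(\vect P_j;\vect Y_j)\ge\sum_iI(P_{j,i};Y_{j,i})$. Consider one pair $(P,Y)=(P_{j,i},Y_{j,i})$ and a bounded function $f$. We compare the conditional law of $P$ given $Y$ with $\Poi(\tau)$ by the Donsker--Varadhan inequality:
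\[
I(P;Y)\ge\E\big[Pf(Y)-\tau(e^{f(Y)}-1)\big]=\tau\,\E\big[f(Y+1)-e^{f(Y)}+1\big].
\]
The equality uses $\E[Pf(x+P)]=\tau\,\E f(x+P+1)$ and the independence of $P$ and $Y-P$.

Substitute these bounds into (\ref{eq:balance}), divide by $lk\tau$, average over $u$, and let $T\to\infty$ along the sequence that defines $p$. We obtain $\E[f(Y+1)-e^{f(Y)}+1]\le R_\tau$ for $Y\sim p*\Poi(\tau)$. The claim follows from (\ref{eq:var}).
\end{proof}

Since $p*\Poi(\tau)$ has mean $\bar p+\tau$, this proves Theorem \ref{thm:main}(i). When $R$ is small we shall take $\tau$ of order $1/R$, which is much larger than $\bar p$. The next lemma removes the resulting shift.

\begin{lemma}
\label{lem:airy}
Let $R\to0$ along a sequence, and let $p_R$ be laws on $\N$ such that $J(p_R*\Poi(t/R))\le(1+o(1))R$ for every fixed $t>0$. Then $\liminf\sqrt R\,\bar p_R\ge\gamma$.
\end{lemma}
\begin{proof}
Let $X_R\sim p_R$. We may assume that $\sqrt R\,\bar p_R$ converges to a finite limit and that $\sqrt RX_R$ converges in law to some $\Xi\ge0$. Then $\E\Xi$ is at most that limit.

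Let $v$ be smooth with compact support in $\mathbb R$. Put $\tau=t/R$ and $f(y)=\sqrt R\,v(\sqrt R(y-\tau))$. Uniformly in $y$,
\[
f(y+1)-e^{f(y)}+1=R\,(v'-v^2/2)\big(\sqrt R(y-\tau)\big)+O(R^{3/2}).
\]
By (\ref{eq:var}) and the central limit theorem, $\E(v'-v^2/2)(\Xi+\sqrt tZ)\le1$, where $Z$ is an independent standard normal variable. Letting $t\to0$ gives $\E(v'-v^2/2)(\Xi)\le1$.

For $\epsilon,\ell>0$, apply this to functions that agree on $[0,\infty)$ with $\chi(y/b)\,u_0((y+\epsilon)/\ell)/\ell$. Here $\chi$ is a smooth cutoff equal to $1$ near $0$. The integrands are $O(1+y)$ uniformly in $b\ge1$, so we may let $b\to\infty$. By (\ref{eq:riccati}),
\[
\frac2{\ell^2}\Big(a-\frac{\E\Xi+\epsilon}\ell\Big)\le1 .
\]
Hence $\E\Xi\ge a\ell-\ell^3/2$, and this equals $\gamma$ when $\ell^2=2a/3$.
\end{proof}

Convolution does not increase $J$, so the lemma applies to the minimizers in (\ref{eq:D}). Therefore
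\begin{equation}
\label{eq:Dlower}
D(R)\ge(\gamma-o(1))/\sqrt R\qquad(R\to0).
\end{equation}

\begin{proposition}[Asymptotic Lower Bound]
\label{prop:lower}
Let $n\to\infty$ and $N/k\to\infty$. If $R\to R_\infty\in(0,\infty)$, then $\liminf M/k\ge D(R_\infty)$. If $R\to0$, then $\liminf\sqrt R\,M/k\ge\gamma$.
\end{proposition}
\begin{proof}
In the first case use Theorem \ref{thm:main}(i) with $\tau=1/n$, for which $R_\tau\to R_\infty$. In the second case, $\tau=t/R$ gives
\[
R_\tau=n^{-1}\log(e+eLe^L/t)=(1+o(1))R,
\]
because $L\to\infty$. Apply Lemma \ref{lem:airy} to the laws that Proposition \ref{prop:entropy} provides for policies of occupancy at most $M+1$.
\end{proof}

\section{Service Rates Achievable with Few Groups}
\label{sec:menu}
Say that a menu \emph{realizes} $\vect s\in[0,\infty)^k$ if $\vect s=\sum_{G\in\cH}\alpha_G\vect 1_G$ for some $\alpha_G\ge0$. Swapping for each $G$ at rate $\alpha_G$ then serves link $i$ at rate exactly $s_i$. In particular, a link with $s_i=0$ is never used.

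Fix $\theta\in(0,1/20]$ and let $c(z)=\varphi(z)+2\theta(z-1)^2$. For $r>0$, define
\[
\cK(r)=\Big\{\vect s\in\big[0,\sqrt{k/n}\,\big]^k:\ \Big|\frac1k\sum_is_i-1\Big|\le\theta,\ \ \frac1k\sum_ic(s_i)\le r\Big\}.
\]

\begin{proposition}[Universal Menu]
\label{prop:menu}
There is a constant $C_\theta\ge2$ with the following property. If $C_\theta n\le k\le2n^2$ and $r>0$, then some menu of at most $k\,(k/n)^{C_\theta}e^{(1+8\theta)nr}$ groups realizes every vector in $\cK(r)$.
\end{proposition}
\begin{proof}
Let $\rho=n/k$ and $\rho'=(1+4\theta)\rho$. By taking $C_\theta$ large, we may assume that $\rho$ is small and $n$ is large in terms of $\theta$. We shall prove that, for a uniformly random group $G$,
\begin{equation}
\label{eq:depth}
\Prob\big(\langle\vect v,\vect 1_G\rangle\ge0\big)\ge\delta:=\frac{\theta^2}{80}\,\rho^{3(1+\theta)/\theta}e^{-(1+7\theta)nr}
\end{equation}
whenever $\langle\vect v,\vect s\rangle\ge0$ for some $\vect s\in\cK(r)$.

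This suffices. Let $\cH$ be the set of groups given by (T2). Since $\log(1/\delta)\le(2/\theta)\delta^{-\theta/2}$ and $(1+7\theta)(1+\theta/2)\le1+8\theta$, it has the stated size. Suppose that $\vect s\in\cK(r)$ is not realized. Farkas' lemma gives $\vect v$ with $\langle\vect v,\vect s\rangle>0$ and $\langle\vect v,\vect 1_G\rangle\le0$ for all $G\in\cH$. After subtracting a small constant from every entry of $\vect v$, all these inequalities are strict. Then $\cH$ misses a half-space of measure at least $\delta$, a contradiction.

We prove (\ref{eq:depth}) in three steps.

\emph{Step 1: a tilted random set.} If $s_i<\rho$, replace $s_i$ by $\rho$ when $v_i>0$ and by $0$ otherwise. This keeps $\langle\vect v,\vect s\rangle\ge0$ and moves the average of the $s_i$ by at most $\rho$. Since $1\le c\le1+2\theta$ on $[0,\rho]$, we now have $\sum_ic(s_i)\le(1+2\theta)kr$.

Under a law $\nu$, let a random set $B$ contain each link $i$ independently with probability $\rho's_i$. These probabilities lie in $\{0\}\cup[\rho^2,1/2]$. The centered version $Z$ of $\langle\vect v,\vect 1_B\rangle$ therefore satisfies
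\[
\E Z^4\le(3+2\rho^{-2})(\E Z^2)^2\le3\rho^{-2}(\E Z^2)^2 .
\]
By (T1), $\nu(\langle\vect v,\vect 1_B\rangle\ge0)\ge\rho^2/12$. The mean of $|B|$ lies in $[(1+2\theta)n,\,1.3n]$. By the Chernoff bound, $|B|$ falls outside $[(1+\theta)n,2n]$ with probability at most $2e^{-\theta^2n/4}$. This is below $\rho^2/24$, because $\rho\ge1/(2n)$. Hence the event
\[
E=\big\{\langle\vect v,\vect 1_B\rangle\ge0,\ \ (1+\theta)n\le|B|\le2n\big\}
\]
has $\nu(E)\ge\rho^3$.

\emph{Step 2: removing the tilt.} Let $\nu_0$ include each link independently with probability $\rho'$, and let $\Lambda=d\nu/d\nu_0$. For $z\ge0$,
\begin{equation}
\label{eq:power}
z^{1+\theta}\le1+(1+\theta)(z-1)+\theta\varphi(z)+\theta^2(z-1)^2 .
\end{equation}
Indeed, with $z=e^w$ this reads $e^{\theta w}-1-\theta w\le2\theta^2(\cosh w-1)$. The left side is at most $\theta^2(e^{|w|}-1-|w|)$, which is at most the right side.

Link $i$ contributes to $\E_{\nu_0}\Lambda^{1+\theta}$ the factor
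\[
\rho's_i^{1+\theta}+(1-\rho')\Big(1-\frac{\rho'(s_i-1)}{1-\rho'}\Big)^{1+\theta}.
\]
Apply (\ref{eq:power}) to both powers. The linear terms cancel, and the factor is at most
\[
1+\theta\rho'\Big[\varphi(s_i)+\theta(s_i-1)^2+\frac{2\rho'}{1-\rho'}(s_i-1)^2\Big]\le e^{\theta\rho'c(s_i)} .
\]
Thus $\E_{\nu_0}\Lambda^{1+\theta}\le e^{\theta(1+7\theta)nr}$. H\"older's inequality now gives
\[
\nu_0(E)\ge\nu(E)^{(1+\theta)/\theta}\big(\E_{\nu_0}\Lambda^{1+\theta}\big)^{-1/\theta}\ge\rho^{3(1+\theta)/\theta}e^{-(1+7\theta)nr}.
\]

\emph{Step 3: fixing the size.} Draw $B$ from $\nu_0$ and, if $|B|\ge n$, let $G$ be a uniform $n$-subset of $B$. Conditionally on $|B|\ge n$, the group $G$ is uniform by symmetry.

Fix $B\in E$, and let $m_2$ and $m_4$ be the central moments of the list $(v_i)_{i\in B}$. Then $m_4\le|B|m_2^2\le2nm_2^2$. The variable $Z=\langle\vect v,\vect 1_G\rangle-\frac n{|B|}\langle\vect v,\vect 1_B\rangle$ is centered, and
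\[
\E Z^2=nm_2\frac{|B|-n}{|B|-1}\ge\frac{\theta nm_2}2,\qquad \E Z^4\le nm_4+3n^2m_2^2\le5n^2m_2^2 .
\]
The bound on $\E Z^4$ uses the fact that sampling with replacement dominates sampling without replacement in convex order \cite[Theorem 4]{Hoeffding}. By (T1), $\langle\vect v,\vect 1_G\rangle\ge0$ with conditional probability at least $\theta^2/80$. This proves (\ref{eq:depth}).
\end{proof}

\section{An Asymptotically Optimal Policy}
\label{sec:policy}
The policy serves every link at a rate $s(x)$ that depends only on its own queue length $x$. Each queue is then a birth--death chain, although different queues are dependent. This can continue as long as the vector of rates remains in $\cK(r)$. We shall show that, with high probability, it does so for a polynomially long time, after which the switch can afford to start afresh.

In this section and in Appendix \ref{app:rates}, $f\lesssim g$ means that $f\le(\log n)^Cg$ for some constant $C$ and all large $n$. A quantity is \emph{negligible} if it is $O(n^{-C})$ for every $C$.

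\begin{lemma}[Choice of Rates]
\label{lem:rates}
Let $n\to\infty$, and let $R\ge1/n$ converge to $R_\infty\in[0,\infty)$. For every $\epsilon>0$ there are constants $\theta\in(0,1/20]$ and $\kappa>0$ such that the following holds for large $n$. There exist a law $p$ with full support and death rates $s$, and an interval $\cW\subset\N$, such that for $X\sim p$:
\begin{enumerate}
\item[(a)] $\E\,c(s(X))\le(1-10\theta)R$ and $\bar p\le(1+\epsilon)D(R)$; if $R_\infty=0$, also $\bar p\le(1+\epsilon)\gamma/\sqrt R$;
\item[(b)] $s(x+1)-s(x)\ge\kappa R$ for all $x\in\N$;
\item[(c)] $\E X^4\lesssim R^{-2}$ and $\max\cW\lesssim R^{-1/2}$, and $\Prob(X\notin\cW\text{ or }X+1\notin\cW)$ is negligible;
\item[(d)] on $\cW$, the functions $s$ and $c(s)/R$ are $\lesssim1$ and have Lipschitz constants $\lesssim\sqrt R$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Reset]
\label{lem:reset}
There are an absolute constant $C_0$ and a menu $\cH_0$ of at most $2k$ groups with the following property. Let $\vect x,\vect y\in\N^k$ have all entries at most $b$. Starting from $\vect x$ and using only $\cH_0$, the switch can reach a state $\vect y+j\vect e_1$ with $0\le j<n$ at a stopping time $W$ such that
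\[
\E\int_0^W|\vect X(t)|\,dt\le k^{C_0}(1+b)^2 .
\]
\end{lemma}

These lemmas are proved in Appendices \ref{app:rates} and \ref{app:reset}.

\begin{proposition}[Asymptotic Upper Bound]
\label{prop:upper}
If $n\to\infty$, $R$ is bounded and (\ref{eq:growth}) holds, then $M\le(1+o(1))\,kD(R)$.
\end{proposition}
\begin{proof}
By passing to subsequences, we may assume that $R$ converges. Fix $\epsilon>0$, take $\theta,\kappa,p,s,\cW$ from Lemma \ref{lem:rates}, and set $r=(1-9\theta)R$.

\emph{The menu.} Let
\[
K=\Big\lfloor\min\big\{k/n,\ n,\ \exp\sqrt{L\log\log n}\,\big\}\Big\rfloor .
\]
By (\ref{eq:growth}), $K$ outgrows every power of $\log n$ and $\log K=o(L)$. Split the links into blocks with sizes in $[Kn,2Kn)$ and operate the blocks separately, allowing $e^L$ groups per link in each. It is enough to treat one block. From now on, therefore, $Kn\le k<2Kn$, while $L$ and $R$ keep their values.

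We use $\cH_0$ together with the menu $\cH$ of Proposition \ref{prop:menu}. For large $n$, the number of groups is at most
\[
2k+k(2K)^{C_\theta}e^{(1-\theta)L}\le ke^L .
\]

\emph{An auxiliary chain.} Call $\vect y\in\N^k$ \emph{good} if $\vect y\in\cW^k$ and $(s(y_i))_i\in\cK(r)$, and \emph{bad} otherwise. For each good $\vect y$, fix coefficients $\alpha_G(\vect y)$ that realize $(s(y_i))_i$. Define a Markov chain $\vect Y$ with the transitions
\[
\vect y\to\begin{cases}
\vect y+\vect e_i&\text{at rate }1,\\
\vect y-\vect 1_G&\text{at rate }\alpha_G(\vect y),\text{ if $\vect y$ is good},\\
\vect y-\vect e_i&\text{at rate }s(y_i),\text{ if $\vect y$ is bad}.
\end{cases}
\]
It stays in $\N^k$ because $s(0)=0$. In every state, coordinate $i$ rises at rate $1$ and falls at rate $s(y_i)$. Each $Y_i$ is thus a birth--death chain with respect to the filtration of $\vect Y$. We start with independent coordinates of law $p$, so that each $Y_i$ is stationary.

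Let $T=k^{C_0+3}$, and let $\sigma$ be the first time at which $\vect Y$ is bad. We claim that
\begin{equation}
\label{eq:exit}
\Prob(\sigma\le T)\text{ is negligible.}
\end{equation}
Note that $k$ and $T$ are bounded by powers of $n$.

Let $\Omega$ be the event that $\vect Y$ stays in $\cW^k$ throughout $[0,T+1]$. A coordinate leaves $\cW$ at mean rate $p(\max\cW)+p(\min\cW-1)$, where $p(-1)=0$. Hence $\Prob(\Omega^c)$ is negligible by (c).

Let $f_1$ and $f_2$ agree with $s$ and $c(s)/R$ on $\cW$, and extend them by their values at the nearest endpoint. Since $\E[s(X);X\notin\cW]=\Prob(X+1\notin\cW)$, it follows from (\ref{eq:bd}), (a), (c) and (d) that
\[
\E f_1(X)=1+o(1),\qquad \E f_2(X)\le1-10\theta+o(1).
\]
Also, $s\le\sqrt{k/n}$ on $\cW$ by (d). So a bad state $\vect y\in\cW^k$ satisfies
\begin{equation}
\label{eq:dev}
\Big|\sum_if(y_i)-k\,\E f(X)\Big|\ge\theta k/2
\end{equation}
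for $f=f_1$ or $f=f_2$.

Fix one of these functions $f$ and a time $t\le T+1$. Let $h_u(x)$ be the expectation of $f$ at time $u$ for the birth--death chain started at $x$. Chains started at $x$ and $x+1$ can be coupled so that they remain one apart until they merge. By (b), they merge at rate at least $\kappa R$. Consequently $h_u$ has Lipschitz constant $\lesssim\sqrt R\,e^{-\kappa Ru}$.

Consider the martingale $Z_u=\sum_ih_{t-u}(Y_i(u))$ for $0\le u\le t$. A transition changes at most $n$ coordinates, so the jumps of $Z$ are $\lesssim n$. In a good state we have $n^2\sum_G\alpha_G(\vect y)=n\sum_is(y_i)$. Hence, on $\Omega$,
\[
\langle Z\rangle_t\lesssim\int_0^tRe^{-2\kappa R(t-u)}\Big(k+n\sum_is(Y_i(u))\Big)du\lesssim nk .
\]
By (T3), for some constant $C$,
\[
\Prob\big(|Z_t-Z_0|\ge\theta k/4,\ \Omega\big)\le2\exp\big(-K/(\log n)^C\big),
\]
which is negligible. The variable $Z_0$ is a sum of $k$ independent terms that are $\lesssim1$ and have mean $\E f(X)$. By Hoeffding's inequality, $\Prob(|Z_0-k\E f(X)|\ge\theta k/4)$ is negligible too. In view of (\ref{eq:dev}), the probability that $\vect Y(t)$ is bad is negligible, uniformly in $t\le T+1$.

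If $\vect Y(\sigma)\in\cW^k$, the total jump rate at time $\sigma$ is at most $k^2$. With conditional probability at least $1/e$, the chain is then still bad at the next multiple of $k^{-2}$. A union bound over these times, together with the bound on $\Prob(\Omega^c)$, proves (\ref{eq:exit}).

\emph{The policy.} The switch alternates between two phases.
\begin{itemize}
\item[-] In a \emph{reset phase}, it draws a fresh target $\vect y$ with independent coordinates of law $p$. It then moves to a state $\vect y+j\vect e_1$ by Lemma \ref{lem:reset}.
\item[-] In a \emph{run phase}, which has length $T$, it sets the $j$ extra qubits aside. It follows $\vect Y$ from $\vect y$ until time $\sigma$, using the actual arrivals. If $\sigma\le T$, it performs no further swaps in this phase.
\end{itemize}
Only groups of the menu are used, since single-link transitions cannot occur before $\sigma$.

Measure time and arrivals from the start of a run phase. Before $\sigma$ we have $|\vect X|\le|\vect Y|+n$. Throughout the phase we have $|\vect X|\le|\vect y|+n+|\vect A(T)|$, and this bound has a fourth moment that is polynomial in $n$. By (\ref{eq:exit}) and the Cauchy--Schwarz inequality, the expected integral of $|\vect X|$ over the phase is at most $T(k\bar p+n+1)$.

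Let $b$ be the largest entry of the state at the end of the phase and of the next target. On $\{\sigma>T\}$, the entries of that state are at most $\max\cW+n\le k$. Using (c) for the target and Cauchy--Schwarz on $\{\sigma\le T\}$, we find $\E(1+b)^2\le k^3$ for large $n$. The next reset thus contributes at most $k^{C_0+3}=T$ in expectation.

At most $t/T+1$ run phases begin by time $t$, and the initial reset has finite expected cost. The occupancy is therefore at most
\[
k\bar p+n+2\le(1+\epsilon)kD(R)+n+2 .
\]
Finally, $n=o(kD(R))$ because $D(R)\ge e^{-R}$. As $\epsilon$ was arbitrary, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}]
Part (i) was proved in Section \ref{sec:lower}. For (iv), apply Lemma \ref{lem:rates} with $n=\lceil1/R\rceil$. By (\ref{eq:bd}) and (a), the resulting law has $J(p)\le R$, so $D(R)\le(1+\epsilon)\gamma/\sqrt R$. Together with (\ref{eq:Dlower}), this gives (iv). Part (ii) follows from Proposition \ref{prop:lower}, part (iv) and the continuity of $D$, by passing to subsequences along which $R$ converges. Part (iii) then follows from Proposition \ref{prop:upper}. The corollary follows from (iii), because $M$ is nonincreasing in $N$ and $D$ decreases from $\infty$ to $0$.
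\end{proof}

\section{Bounds without the Growth Condition}
\label{sec:linear}
If a logarithmic factor is conceded, condition (\ref{eq:growth}) can be dropped. This covers menus whose size is proportional to $k$.

\begin{proposition}
\label{prop:linear}
There is an absolute constant $C$ such that, if $n\ge C$, $k\ge Cn$ and $Ck\le N\le ke^n$, then
\[
\frac{k}{C\sqrt R}\le M\le\frac{Ck\log n}{\sqrt R}.
\]
\end{proposition}
\begin{proof}
If the lower bound failed for arbitrarily large $C$, there would be a sequence with $n\to\infty$, $N/k\to\infty$, $R\le1$ and $\sqrt R\,M/k\to0$. This contradicts Proposition \ref{prop:lower}.

For the upper bound, take $\theta=1/20$, $K=\lceil C_\theta\rceil$ and $r=R/2$. Split the links into blocks with sizes in $[Kn,2Kn)$, and give each block the menu of Proposition \ref{prop:menu}. For large $C$, this uses at most $k(2K)^{C_\theta}e^{0.7L}\le N$ groups. Let $\beta=\sqrt R/20$. Every vector with entries $1\pm\beta$ lies in $\cK(r)$, and so it is realized.

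We use virtual queues, as in \cite{NS}. Let $Y_i\in\mathbb Z$ be the number of arrivals on link $i$ minus the number of \emph{planned} swaps that involve it. Put $b=\lceil\beta^{-1}\log n\rceil$. Plan swaps so that $Y_i$ falls at rate $1+\beta$ when $Y_i>b$ and at rate $1-\beta$ otherwise. Each link assigns its qubits to the planned swaps in order, and a swap is executed once it has all $n$ of its qubits. At most $\sum_iY_i^-$ swaps are pending, so
\[
|\vect X|\le\sum_i(Y_i^++nY_i^-).
\]
Each $Y_i$ is a birth--death chain on $\mathbb Z$. Its stationary probabilities at $b+j$ and $b-j$ are proportional to $(1+\beta)^{-j}$ and $(1-\beta)^j$. Hence, in the long run, $\E Y_i^+\le b+2/\beta$ and $\E Y_i^-\le(1-\beta)^b/\beta\le1/(n\beta)$. The occupancy is at most $k(b+3/\beta)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
When groups are large, the small memory requirement (\ref{eq:full}) depends on the switch having a very large choice of groups. For $n\to\infty$, bounded $R$ and under (\ref{eq:growth}), we determined the cost of a restricted choice: $D(R)$ qubits per link, where $R=n^{-1}\log(N/k)$.

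Three questions remain open. First, we have not found the sharp constant when $k/n$ or $N/k$ violates (\ref{eq:growth}). Second, for $R\to\infty$ we have only the lower bound of Theorem \ref{thm:main}(i) and, under (\ref{eq:growth}), the estimate $M=o(k)$. The crossover to (\ref{eq:full}) is therefore not described. Third, our menus come from an existence theorem, and our policy solves a linear program in every state. It would be useful to attain the same occupancy with explicit menus and a simple rule.

\appendix
\section{Proof of Lemma \ref{lem:rates}}
\label{app:rates}
\subsection{The case $R_\infty>0$}
Choose $R'\in(0,R_\infty)$ with $D(R')<(1+\epsilon)D(R_\infty)$. Let $p^*$ be the minimizer for $R'$, with death rates $s^*$ and multiplier $\lambda$ as in (\ref{eq:rec}). Take $x_0$ so large that $s^*(x_0)\ge2$. Let $s=s^*$ on $[0,x_0]$, and let $s(x_0+j)=s^*(x_0)+\lambda j$ for $j\ge0$.

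Before normalization, the stationary law $p$ for $s$ equals $p^*$ on $[0,x_0]$ and is at most $2^{-j}p^*(x_0)$ at $x_0+j$. The terms with $x\ge x_0$ contribute $O(x_0p^*(x_0))$ to the mass and to the mean. Their contribution to $J(p)=\sum_xp(x)\log s(x+1)$ is nonnegative and at most
\[
p^*(x_0)\sum_{j\ge0}2^{-j}\big(s^*(x_0)+\lambda(j+1)\big)=2p^*(x_0-1)+4\lambda p^*(x_0).
\]
These contributions vanish as $x_0\to\infty$. We can therefore fix $x_0$ so that $J(p)<R_\infty$ and $\bar p<(1+\epsilon)D(R_\infty)$.

Now $s$ does not depend on $n$ and grows linearly, and $p$ has an exponentially decaying tail. By (\ref{eq:bd}), $\E\,c(s(X))=J(p)+2\theta\,\E(s(X)-1)^2$, so (a) holds for small $\theta$. Property (b) follows from (\ref{eq:rec}). Properties (c) and (d) hold with $\cW=\N\cap[0,(\log n)^2]$.

\subsection{The case $R_\infty=0$}
We discretize the density $\psi^2$, after making it vanish rapidly at the origin. For $\eta\in(0,1)$, let
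\[
U(y)=-2\log\psi(y)+\eta\,(y^2+1/y),\qquad u=U'=u_0+\eta\,(2y-y^{-2}).
\]
Then $u'\ge2\eta$ and $|u|+u'\le C(y^{-3}+y)$, and $u$ maps $(0,\infty)$ onto $\mathbb R$. Let $f_\eta$ be the probability density proportional to $e^{-U}$, and put $m_\eta=\int yf_\eta$ and $F_\eta=\int u^2f_\eta$. Since $\psi(y)\le Cy$,
\[
\int_0^\infty(u-u_0)^2e^{-U}dy\le C\eta^2+C\eta^2\int_0^\infty y^{-2}e^{-\eta/y}dy=O(\eta).
\]
Dominated convergence and (\ref{eq:moments}) give $m_\eta\to2a/3$ and $F_\eta\to4a/3$ as $\eta\to0$. Define $\ell$ by
\[
\ell^2=\frac{(1/2+2\theta)F_\eta}{(1-11\theta)R}.
\]
Then $m_\eta\ell\sqrt R\to\gamma$ as $\eta,\theta\to0$. Fix $\eta$ and $\theta$ so that $m_\eta\ell\sqrt R\le(1+\epsilon/2)\gamma$. From now on constants may depend on $\eta$ and $\theta$, and $\ell\to\infty$.

Let $y_0$ solve $u(y_0)=-\ell$, and set
\[
y_x=y_0+x/\ell,\qquad s(x)=1+u(y_x)/\ell .
\]
Then $s(0)=0$ and $s(x+1)-s(x)\ge2\eta/\ell^2$, which is (b). Moreover $y_0\to0$, and $y_0\ge1/\ell$ for large $\ell$ because $u(1/\ell)\sim-\eta\ell^2$.

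Let $p$ be the stationary law for $s$. Let $y^*$ be the zero of $u$, and let $x^*$ be the last index with $y_x\le y^*$, so that $p$ is largest at $x^*$. Since $\log p(x-1)-\log p(x)=\log(1+u(y_x)/\ell)$, a Riemann sum gives
\begin{equation}
\label{eq:local}
p(x)/p(x^*)=e^{U(y^*)-U(y_x)}+o(1),
\end{equation}
uniformly for $y_x$ in compact subsets of $(0,\infty)$.

For $x<x^*$, the inequality $\log(1+z)\le z$ and the monotonicity of $u$ give
\[
p(x)/p(x^*)\le e^{U(y^*)-U(y_{x+1})}.
\]
Here $y_{x+1}\le2y_x$ and $U(y)\ge\eta/y-C$. On the other side, $\log s(x)\ge1/\ell$ as soon as $u(y_x)\ge2$. Together these show that
\begin{equation}
\label{eq:dom}
p(x)\le C\,p(x^*)\exp\big(-\eta/(2y_x)-y_x\big)\qquad(x\in\N).
\end{equation}

By (\ref{eq:local}) and (\ref{eq:dom}), $\ell p(x^*)$ has a positive finite limit. In addition, $\E\,g(y_X)\to\int gf_\eta$ for every continuous $g$ that is bounded by a power of $y+1/y$. In particular, $\bar p\sim m_\eta\ell$ and $\E X^4=O(\ell^4)$.

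The quantity $\ell^2c(s(x))$ is at most $2u(y_x)^2$, and it equals $(1/2+2\theta)u(y_x)^2+o(1)$ on compact sets. Hence
\[
\E\,c(s(X))\sim(1/2+2\theta)F_\eta/\ell^2=(1-11\theta)R .
\]
With (\ref{eq:Dlower}), this proves (a).

Take $\cW=\{x:(\log n)^{-2}\le y_x\le(\log n)^2\}$. By (\ref{eq:dom}), the probability in (c) is at most $Ce^{-\eta(\log n)^2/2}$, and (c) follows.

On $\cW$ we have $|s-1|\lesssim1/\ell$, and the increments of $s$ are $\lesssim\ell^{-2}$. Thus $c(s)\le2(s-1)^2\lesssim R$. It remains to show that the increments of $c(s)$ are $\lesssim\ell^{-3}$. If $s\ge1/2$ throughout $\cW$, this follows from the bound $|c'(z)|\le3|z-1|$ for $z\ge1/2$. Otherwise $1/2\lesssim1/\ell$, that is, $\ell\lesssim1$, and the bound on $c(s)$ itself suffices. This proves (d). \qed

\section{Proof of Lemma \ref{lem:reset}}
\label{app:reset}
Read indices modulo $k$. Let $\cH_0$ consist of the groups
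\[
G_i=\{i,\dots,i+n-1\},\qquad G_i'=\{i,\dots,i+n-2,\ i+n\}\qquad(1\le i\le k).
\]
Then $\vect 1_{G_i'}-\vect 1_{G_i}=\vect e_{i+n}-\vect e_{i+n-1}$. For $\vect z\in\mathbb Z^k$, write $\bar z=|\vect z|/k$ and $\osc\vect z=\max_iz_i-\min_iz_i$. We first show that $\vect z$ is a nonnegative integer combination of these groups whenever $n$ divides $|\vect z|$ and
\begin{equation}
\label{eq:deep}
\bar z\ge2nk\,(\osc\vect z+n).
\end{equation}

Choose integers $m_i\in\{\lfloor\bar z/n\rfloor,\lceil\bar z/n\rceil\}$ with sum $|\vect z|/n$. Each link lies in $n$ of the groups $G_i$, so the entries of $\sum_im_i\vect 1_{G_i}$ are within $n$ of $\bar z$. The remainder $\vect z-\sum_im_i\vect 1_{G_i}$ has sum zero, and its entries are at most $\osc\vect z+n$ in absolute value. Taking partial sums around the cycle and adding a constant, we can write the remainder as $\sum_id_i(\vect 1_{G_i'}-\vect 1_{G_i})$ with integers $0\le d_i\le k(\osc\vect z+n)$. By (\ref{eq:deep}), $d_i\le m_i$. Thus
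\[
\vect z=\sum_i(m_i-d_i)\vect 1_{G_i}+\sum_id_i\vect 1_{G_i'}
\]
is the required combination.

Now let the switch wait. Put $\vect z(t)=\vect x+\vect A(t)-\vect y-j(t)\vect e_1$, where $j(t)\in\{0,\dots,n-1\}$ makes $|\vect z(t)|$ divisible by $n$. Let $W$ be the first time at which $\vect z(t)$ satisfies (\ref{eq:deep}). At that time the switch performs the swaps found above, which leaves the state $\vect y+j(W)\vect e_1$.

Every entry of $\vect z(t)$ is within $\Gamma=b+n+\max_i|A_i(t)-t|$ of $t$, so (\ref{eq:deep}) holds if $t\ge7k^2\Gamma$. For $t\ge14k^2(b+n)$, the Chernoff bound therefore gives
\[
\Prob(W>t)\le\Prob\Big(\max_i|A_i(t)-t|>\frac t{14k^2}\Big)\le2k\,e^{-t/(600k^4)} .
\]
By the Cauchy--Schwarz inequality,
\[
\E\int_0^W|\vect X(t)|\,dt\le\int_0^\infty k\,(b+t+\sqrt t)\,\Prob(W>t)^{1/2}dt\le k^{C_0}(1+b)^2
\]
for an absolute constant $C_0$. \qed

\end{document}
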